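# Minimax Recovery Guarantees for Continual Learning With Small Memory: Arbitrary Task Dependency, Erasures, and Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experience replay trains a model on a memory of samples from past tasks. For nonlinear regression with $p$ parameters, Peng et al. (2026) proved an estimation error of $\tilde O(p/N)$ for a balanced memory of $N$ samples. Their theorem requires each task to be a deterministic transformation of earlier tasks, and it requires more than $p$ stored samples of every task. We prove a recovery guarantee with neither requirement. With random or reservoir sampling, the rate $\tilde O(p/N)$ holds under arbitrary dependency between tasks, even if most tasks have no stored sample, provided each task had enough samples when it was presented. For a general memory, the error is governed by the samples that survive a small worst-case erasure, and a matching lower bound shows that this description is minimax optimal. The same tools give a distillation bound with no exponential discounting of old tasks, and a bound for data-dependent weights of any range.

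## 1 INTRODUCTION

A continual learner meets its tasks one at a time and keeps only part of what it has seen. Training on new data tends to destroy old skills (McCloskey and Cohen, 1989), and two common remedies rely on a small memory. *Experience replay* fits stored labels together with the new data (Chaudhry et al., 2019). *Distillation* fits stored outputs of earlier models (Buzzega et al., 2020).

The theory of continual learning (CL) is most precise for linear models (Evron et al., 2022; Lin et al., 2023). For general models, information-theoretic arguments control the generalization gap of replay (Wen et al., 2025; Gong et al., 2026). The closest work to ours, and the strongest recovery guarantee we know for dependent nonlinear tasks, is that of Peng et al. (2026). There, $T$ tasks share a predictor with $p$ parameters, and $n_t$ samples of task $t$ are stored. Their Theorem 1 bounds the error of replay, averaged with task weights $w_t$, by

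$$
\tilde O\!\left(\frac{\nu^2(p+\ln(1/\delta))+\mathrm{poly}(\sigma)}{T}\max_t\frac{w_t}{n_t}\right)
\quad\text{if}\quad
\min_t n_t\ge \kappa^2\,\tilde O\big(p\ln T+\ln(1/\delta)\big). \tag{1}
$$

Here $\nu$ and $\sigma$ are the scales of the noise and inputs, $\kappa$ is a moment ratio, and $\delta$ is the failure probability. The inputs of each task must be a deterministic function of earlier inputs. The authors identify this dependency model and the condition on $n_t$ as the two limitations of their theory.

**Importance of the Memory Pattern.** Two examples show why the condition on $n_t$ matters and why it cannot simply be deleted.

**Example 1.** Condition (1) calls for a memory of at least $T\kappa^2p$ samples. A buffer of fixed capacity violates it once $T$ is large. Yet replay is observed to help with very few samples per task (Chaudhry et al., 2019).

**Example 2.** Take noiseless linear regression in $\mathbb R^p$. Let all tasks have the same $m\ge p$ Gaussian inputs, and store one sample per task. If each task stores its first sample, the learner holds one equation, whatever $T$ is. If each stores a random sample, the learner eventually recovers the predictor exactly. The counts $n_t$ are the same in both cases.

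**The Erasure Principle.** Let $k$ be about $\kappa^2p$. We show that replay controls the population error on the stored samples that remain after an adversary erases $k$ units of the memory. A unit is one sample from every task, one trajectory, or one sample, depending on the task dependency and on how the memory is filled.

**Implications of the Erasure Principle.**

- We prove a guarantee for *weighted, regularized replay* with no condition on $n_t$ (Section 3.2). It implies (1) under arbitrary task dependency. For a random memory it gives the average error $\tilde O((\nu^2+\kappa^2M)p/N)$, where $M$ bounds the error of any predictor in the class. The required memory thus no longer grows linearly with $T$.
- We prove a *matching lower bound* for every memory pattern and every weighting of the tasks (Section 3.3). It also separates random from fixed memories, which need a logarithmic number of samples per task.
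- We apply the principle to *distillation* (Section 3.4) and to *data-dependent weights* (Section 3.5), the subjects of Theorems 2 and 3 of Peng et al. (2026).

## 2 PROBLEM SETUP

Section 2.1 describes the data and the memory. Section 2.2 relates the setup and the proofs to earlier work.

### 2.1 Data Model, Task Dependency, and Memory

**Data Model.** Write $[T]=\{1,\dots,T\}$. Task $t\in[T]$ has inputs $x_{t1},\dots,x_{tm}$ that are i.i.d. with law $\mathcal D_t$, and labels

$$y_{ti}=f^*(x_{ti})+v_{ti}\in\mathbb R^{d_y}.$$

We view the data as a $T\times m$ array. Its rows are tasks and its columns are *trajectories*. Unless we say otherwise, the joint law of the rows is arbitrary.

**Samples and Memory.** The learner has the cells in a set $\mathcal M\subset[T]\times[m]$ of size $N$. Let $\mathcal R_t=\{i:(t,i)\in\mathcal M\}$. The usual case $\mathcal R_T=[m]$ is allowed but not required.

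For a *fixed memory*, put $n_t=|\mathcal R_t|$. For a *random memory*, the tasks are partitioned into groups. Each group $G$ stores a uniformly random subset of $G\times[m]$ of a prescribed size $N_G$, independently of the other groups and of the data. Then $n_t=N_G/|G|$ denotes the expected count of task $t\in G$, which may be less than one.

Singleton groups give random sampling within each task. The groups $[T-1]$ and $\{T\}$ give a reservoir (Vitter, 1985) together with the current task.

**Three Settings.**

- **(A)** The dependency between tasks is *arbitrary*, and the memory is fixed.
- **(C)** The *columns* of the input array are independent, and the memory is fixed.
- **(R)** The dependency between tasks is arbitrary, and the memory is *random*.

The model of Peng et al. (2026) is

$$x_{ti}=g_t(x_{1i},\dots,x_{t-1,i})\quad\text{with deterministic }g_t. \tag{2}$$

It is a special case of (C), which is a special case of (A).

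### 2.2 Motivation and Context

**CL Context.** We measure a weighted average of the task errors. If every task must be learned accurately, memory linear in $T$ is necessary in general (Chen et al., 2022). Gong et al. (2026) also consider random memories. They assume independent tasks and obtain square-root bounds on the generalization gap.

**Learning From Dependent Data.** Tu et al. (2024) and Ziemann and Tu (2022) show that least squares on dependent data attains the i.i.d. rate after a burn-in. We determine what happens when the individual tasks fall short of that burn-in. Random replay is known to reduce correlations in Markovian regression (Nagaraj et al., 2020). Example 2 also resembles the contrast between common and independent designs for functional data (Cai and Yuan, 2011).

**Origins of the Proof Techniques.** Like Peng et al. (2026), we combine a one-sided bound on the inputs (Mendelson, 2014) with an offset bound on the noise (Liang et al., 2015). We use the lower-tail estimate of Maurer (2003), and we handle dependent sums by Hölder's inequality as in Janson (2004). Capping contributions at the $k$-th largest one, and discarding the largest ones in a lower bound, appear in the subspace recovery work of Duchi et al. (2022). The counting arguments for fixed memories are standard for dispersers and extractors (Radhakrishnan and Ta-Shma, 2000). Our contribution is the erasure characterization of replay and its consequences.

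## 3 THEORETICAL CONTRIBUTIONS

Section 3.1 states the assumptions. Sections 3.2 and 3.3 give the main theorem and its converse, and Sections 3.4 and 3.5 give two applications. The appendices contain the proofs.

### 3.1 Notations and Technical Assumptions

**Notations.** The Euclidean norm is $|\cdot|$, and $\tilde O$ hides logarithmic factors. The learner uses a class $\mathcal F$. Put

$$\|h\|_t^2=\mathbb E_{x\sim\mathcal D_t}|h(x)|^2,\qquad \operatorname{err}_t(f)=\|f-f^*\|_t^2 .$$

Minimizers are assumed to exist and to be chosen measurably. Fix $\delta\in(0,1)$.

**Assumption 1 (Noise).** Order the cells row by row. Given $x_{ti}$ and the inputs and noise of all earlier cells, $\mathbb E e^{\langle z,v_{ti}\rangle}\le e^{\nu^2|z|^2/2}$ for all $z\in\mathbb R^{d_y}$.

**Assumption 2 (Moments).** We have $f^*\in\mathcal F$. There are $M>0$ and $\kappa\ge1$ such that, for all $f\in\mathcal F$ and $t\in[T]$,

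$$\operatorname{err}_t(f)\le M,\qquad \mathbb E_{x\sim\mathcal D_t}|f(x)-f^*(x)|^4\le\kappa^2\operatorname{err}_t(f)^2 .$$

**Assumption 3 (Net).** There are $\varepsilon\ge0$, a finite set $\mathcal F_\varepsilon\subset\mathcal F$, and a map $f\mapsto f^\circ\in\mathcal F_\varepsilon$ with $\|f-f^\circ\|_t\le\varepsilon$ for all $f,t$. Moreover, the *net event*, on which $|f(x_{ti})-f^\circ(x_{ti})|\le\varepsilon$ for all $f,t,i$, has probability at least $1-\delta/4$.

Let $\Gamma(\nu,n,H)=8\nu^2H+n\varepsilon\big(\varepsilon+2\nu\sqrt{d_y+H}\big)$. Our bounds use a complexity, an erasure budget, and a noise budget:

$$H=\ln\frac{4|\mathcal F_\varepsilon|}{\delta},\qquad k=\lceil16\kappa^2H\rceil,\qquad \eta=\Gamma(\nu,N,H).$$

For a finite class we take $\varepsilon=0$, so $\eta=8\nu^2H$. In general, $\eta\le12\nu^2H$ whenever $\varepsilon\le\nu/(N\sqrt{d_y})$.

**Comparison to Earlier Assumptions.** The constants $\kappa$ and $M$ are the $\kappa$ and $M_2$ of Peng et al. (2026). Assumption 1 covers the conditionally independent sub-Gaussian noise used in their proof. Lemma 2 in Appendix D shows that their input and Lipschitz conditions imply Assumption 3, with

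$$H=\tilde O(p)+\ln(4/\delta)$$

at the above value of $\varepsilon$. For noiseless data, any small $\nu>0$ may be used in that choice. If the parameters are $p_0$-sparse, $p$ is replaced by $p_0\ln p$, so $p$ may exceed the total number of samples.

### 3.2 Recovery Guarantee 1: Weighted Replay With Any Memory

Fix weights $a_t\ge0$ with $\bar a=\max_ta_t>0$, a regularizer $\Omega\ge0$, and $\lambda\ge0$. Replay computes

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \sum_{(t,i)\in\mathcal M}a_t|y_{ti}-f(x_{ti})|^2+\lambda\Omega(f). \tag{3}$$

The choice $a_t=w_t/(Tn_t)$ gives the estimator in (1). We call the choice $a_t=1$, $\lambda=0$ *pooled replay*.

For a real number $k\ge0$, define the set $\mathcal S(k)$ of *surviving counts* $s=(s_1,\dots,s_T)$ by the following table.

| Setting | What is erased | Surviving counts |
|---|---|---|
| (A) | every task with $n_t\le k$ | $s_t=n_t\mathbf 1\{n_t>k\}$ |
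| (C) | any set $S$ of at most $k$ columns | $s_t=\lvert\mathcal R_t\setminus S\rvert$ |
| (R), $m>k$ | any set $S$ of tasks with $\sum_{t\in S}n_t\le k$ | $s_t=n_t\mathbf 1\{t\notin S\}$ |
| (R), $m\le k$ | everything | $s_t=0$ |

**Theorem 1.** *Suppose Assumptions 1–3 hold in setting (A), (C), or (R). With probability at least $1-\delta$, there is $s\in\mathcal S(k)$ such that*

$$\sum_{t\in[T]}a_ts_t\operatorname{err}_t(\hat f)\le42\,\bar a\,\eta+16\lambda\Omega(f^*). \tag{4}$$

*If arbitrary, possibly data-dependent, vectors $b_{ti}$ are added to the labels, the same holds with $64\sum_{\mathcal M}a_t|b_{ti}|^2$ added to the right side.*

**Corollary 1.** *Suppose Assumptions 1–3 hold and the tasks are arbitrarily dependent. Let $n_t>0$ and $a_t=w_t/(Tn_t)$. Each of the following holds with probability at least $1-\delta$.*

*(i) If the memory is fixed and $\min_tn_t>k$, then*

$$\frac1T\sum_tw_t\operatorname{err}_t(\hat f)\le\frac{42\eta}{T}\max_t\frac{w_t}{n_t}+16\lambda\Omega(f^*).$$

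*(ii) If the memory is random and $m>k$, then, however small the $n_t$ are,*

$$\frac1T\sum_tw_t\operatorname{err}_t(\hat f)\le\frac{42\eta+Mk}{T}\max_t\frac{w_t}{n_t}+16\lambda\Omega(f^*).$$

Indeed, nothing is erased in (i). In (ii), the erased tasks contribute at most $\sum_{t\in S}a_tn_tM\le\bar aMk$.

**Arbitrary Dependency.** Take $\lambda\lesssim\bar a$, as Peng et al. (2026) do. Part (i) then gives (1) without the model (2) and without the additive term $\mathrm{poly}(\sigma)$.

**Small Memory.** Part (ii) moves the sample-size condition from the number $n_t$ of samples stored to the number $m$ of samples seen. Suppose a reservoir of size $N_0$ covers the past tasks and the current task is fully available. With $w_t=1$ and $\lambda=0$,

$$\frac1T\sum_t\operatorname{err}_t(\hat f)\le\frac{42\eta+Mk}{N_0}=\tilde O\!\left(\frac{(\nu^2+\kappa^2M)\,p}{N_0}\right).$$

This remains true when $T$ is far larger than $N_0$.

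**Remark 1 (Task-specific predictors).** If task $t$ has its own regression function $f_t^*$, possibly outside $\mathcal F$, take $b_{ti}=(f_t^*-f^*)(x_{ti})$. The added term then has mean $64\sum_ta_tn_t\|f_t^*-f^*\|_t^2$.

**Remark 2 (Infinite $\kappa$).** Replace the moment bounds of Assumption 2 by $|f-f^*|\le B$ for all $f\in\mathcal F$. Then Corollary 1(ii) holds for every $m$, with $Mk$ replaced by $4B^2H$ and with the extra term $\frac{4B^2H}{m}\cdot\frac1T\sum_tw_t$. See Appendix A.1.

### 3.3 Minimax Optimality and the Design of the Memory

Let $\pi_t\ge0$ be the weight with which task $t$ is evaluated. For $k,\eta\ge0$, define

$$\Psi(k,\eta)=\max\Big\{\sum_t\pi_tu_t:\ u\in[0,M]^T,\ s\in\mathcal S(k),\ \sum_ts_tu_t\le\eta\Big\}.$$

By Theorem 1, pooled replay has error at most $\Psi(k,42\eta)$ for all $\pi$ simultaneously. In the worst case, no estimator does substantially better.

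**Theorem 2.** *Fix one of the three settings, the sizes $T$ and $m$, the memory (or its law), and $\pi$. Let $M>0$, $\nu\ge0$, $\kappa\ge2$, and let $p\ge24$ be an integer.*

*(i) For every problem with $|\mathcal F|\le2^p$ that satisfies Assumptions 1 and 2, pooled replay satisfies, with probability at least $3/4$,*

$$\sum_t\pi_t\operatorname{err}_t(\hat f)\le336\,\Psi(17\kappa^2p,\ \nu^2p).$$

*(ii) There are an input law and a class with $|\mathcal F|\le2^p$ that, with Gaussian noise, satisfy Assumptions 1 and 2 for every $f^*\in\mathcal F$ and have the following property. For every estimator $\hat f$ based on the stored samples, some $f^*\in\mathcal F$ gives, with probability at least $1/2$,*

$$\sum_t\pi_t\operatorname{err}_t(\hat f)\ge\tfrac1{128}\,\Psi(\kappa^2p/200,\ \nu^2p).$$

*In settings (C) and (R), these inputs obey (2) with translations $g_t$. In setting (R), part (ii) holds for every data-independent sampling scheme with expected counts $n_t$.*

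The two bounds differ only by absolute constants in front of $\Psi$ and in the erasure budget. Since $\Psi=M\sum_t\pi_t$ when $m\le k$, a condition $m\gtrsim\kappa^2p$ is unavoidable. We next evaluate $\Psi$ in the regime that (1) excludes.

**Corollary 2.** *Let $\pi_t=1/T$, $n_t=n$, and $N=Tn$. Let $k$ be an integer with $0<n\le k<m$, and write $\Psi=\Psi(k,\eta)$.*

- *(a) In setting (A), and in setting (C) with $\mathcal R_1=\dots=\mathcal R_T$, we have $\Psi=M$.*
- *(b) In setting (R), $\ \Psi\le\min\{M,(\eta+Mk)/N\}\le3\Psi$.*
- *(c) In setting (C), every fixed memory has $\Psi\ge M(k/(em))^n$.*
- *(d) In setting (C), if $m\ge16k$ and $n\ge4\ln T/\ln(m/(4k))$, then some fixed memory has $\Psi\le(2\eta+12Mk)/N$.*

Appending a fully stored current task with evaluation weight zero leaves $\Psi$ unchanged.

**Sharpness of Corollary 1.** By (a), a condition $n_t\gtrsim\kappa^2p$ is necessary in any theorem that covers all fixed memories, even under (2). By (b), the term $Mk$ in Corollary 1(ii) is necessary too.

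**Fixed Versus Random Memory.** The lower bound in (c) does not decrease with $T$. For $\eta=0$, a fixed memory with $n\le k$ comes within a factor $C$ of the rate $Mk/N$ only if

$$n\ge\frac{\ln(T/(Ck))}{\ln(em/k)}.$$

By (d), this order suffices when $T\ge(Ck)^2$ and $m\ge16k$. A random memory avoids the requirement because it is drawn after the problem has been fixed.

### 3.4 Recovery Guarantee 2: Distillation Without Exponential Discounting

Let the $\mathcal R_t$ be independent uniform subsets of sizes $n_t\ge1$, and put $N_t=\sum_{j<t}n_j$. After learning task $j$, the learner stores its own outputs on $\mathcal R_j$. At task $t$ it computes

$$\hat f_t\in\operatorname*{argmin}_{f\in\mathcal F}\ \sum_{i\in[m]}|y_{ti}-f(x_{ti})|^2+\frac{m}{4N_t}\sum_{j<t}\sum_{i\in\mathcal R_j}|f(x_{ji})-\hat f_j(x_{ji})|^2, \tag{5}$$

with no penalty at $t=1$. This is the second regularizer of Peng et al. (2026), averaged over the buffer as in Buzzega et al. (2020).

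**Theorem 3.** *Suppose Assumptions 1–3 hold, $T\ge2$, $m>k$, and the tasks are arbitrarily dependent. With $\eta_0=\Gamma(\nu,m,H+\ln T)$,*

$$\mathbb E\sum_{t<T}\frac{n_t}{N_T}\operatorname{err}_t(\hat f_T)\le\frac{266\eta_0}{m}+\frac{Mk}{N_T}+M\delta,
\qquad
\mathbb E\operatorname{err}_T(\hat f_T)\le\frac{42\eta_0}{m}+M\delta .$$

*The term $Mk/N_T$ can be omitted if $\min_tn_t>k$.*

Theorem 2 of Peng et al. (2026) discounts task $t$ by $4^{t-T}$ and has noise term $\tilde O(\nu^2pT/m)$. Here there is no discounting, and the noise term is $\tilde O(\nu^2p/m)$. The statements are not nested, since ours holds in expectation and uses a random memory and a different scaling.

Theorem 2 above shows that replay of raw labels cannot beat the order $\min\{M,\nu^2p/N_T\}$ on the past tasks. Up to logarithms, distillation therefore has a smaller worst-case error when $m\gg N_T\ge\nu^2p/M$ and $\nu^2\gg\kappa^2M$. This is possible because the stored outputs carry information about discarded samples.

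### 3.5 Recovery Guarantee 3: Data-Dependent Weights

**Theorem 4.** *Assume the hypotheses of either part of Corollary 1. Let $\hat f$ solve (3) with $\lambda=0$ and weights $\tilde w_t/(Tn_t)$, where $\tilde w_t\in[1,W]$ may depend on all the data. Put $\eta'=\Gamma((W-1)\nu,N,H+T)$. With probability at least $1-2\delta$,*

$$\frac1T\sum_t\operatorname{err}_t(\hat f)\le\frac{42\eta+32\eta'+Mk}{T\min_tn_t}.$$

*The term $Mk$ can be omitted under the hypotheses of part (i).*

For $\varepsilon\le\nu/(N\sqrt{d_y})$, we have $\eta'\lesssim\nu^2+\nu^2(W-1)^2(H+T)$. The rate for fixed weights thus persists while $W-1\lesssim\sqrt{H/(H+T)}$. Peng et al. (2026) require $W-1\le1/(Tn_t)$.

The new term cannot be avoided. Take constant predictors in $[-1,1]$, $f^*=0$, Gaussian noise, and $n_t=n\ge\nu^2$. Give weight $W\le2$ to the tasks with a positive mean label and weight $1$ to the rest. By the law of large numbers, $\hat f\to\frac{2(W-1)}{W+1}\cdot\frac{\nu}{\sqrt{2\pi n}}$ as $T\to\infty$. The limiting error has order $(W-1)^2\nu^2/n$, as in the bound.

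## 4 CONCLUSION

The minimax error of replay is determined by the samples that survive an erasure of about $\kappa^2p$ units. For a random memory the erasure costs only that many samples in total, whatever the dependency between tasks. Neither a deterministic task model nor a large memory per task is therefore needed.

Some questions remain. The lower bound matches up to constants for finite classes, while our upper bound for continuous classes carries the logarithm from the net. We assume global minimizers and a memory chosen independently of the data. We also leave open the variant of distillation that matches the most recent model on all past tasks.

## References

- Buzzega, P., Boschini, M., Porrello, A., Abati, D., and Calderara, S. (2020). Dark experience for general continual learning: a strong, simple baseline. *NeurIPS*.
- Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics*.
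- Chaudhry, A., et al. (2019). On tiny episodic memories in continual learning. arXiv:1902.10486.
- Chen, X., Papadimitriou, C., and Peng, B. (2022). Memory bounds for continual learning. *FOCS*.
- Duchi, J., Feldman, V., Hu, L., and Talwar, K. (2022). Subspace recovery from heterogeneous data with non-isotropic noise. arXiv:2210.13497.
- Evron, I., Moroshko, E., Ward, R., Srebro, N., and Soudry, D. (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT*.
- Gong, T., Zhang, Z., Wen, W., and Liu, Y.-J. (2026). Drift and dependence: layer-wise information-theoretic bounds for replay-based continual learning. arXiv:2608.11690.
- Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*.
- Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
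- Lin, S., Ju, P., Liang, Y., and Shroff, N. (2023). Theory on forgetting and generalization of continual learning. *ICML*.
- Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequalities in Pure and Applied Mathematics*.
- McCloskey, M. and Cohen, N. J. (1989). Catastrophic interference in connectionist networks. *Psychology of Learning and Motivation*.
- Mendelson, S. (2014). Learning without concentration. *COLT*.
- Nagaraj, D., Wu, X., Bresler, G., Jain, P., and Netrapalli, P. (2020). Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*.
- Peng, L., Tadipatri, U. K. R., Xu, Z., Eaton, E., and Vidal, R. (2026). Recovery guarantees for continual learning of dependent tasks: memory, data-dependent regularization, and data-dependent weights. arXiv:2604.17578.
- Radhakrishnan, J. and Ta-Shma, A. (2000). Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Mathematics*.
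- Tu, S., Frostig, R., and Soltanolkotabi, M. (2024). Learning from many trajectories. *JMLR*.
- Vitter, J. S. (1985). Random sampling with a reservoir. *ACM Trans. Mathematical Software*.
- Wen, W., et al. (2025). Information-theoretic generalization bounds of replay-based continual learning. arXiv:2507.12043.
- Ziemann, I. and Tu, S. (2022). Learning with little mixing. *NeurIPS*.

# Supplementary Materials

## A Proof of Theorem 1

For arrays indexed by the stored cells, write $\langle z,z'\rangle_a=\sum_{\mathcal M}a_t\langle z_{ti},z'_{ti}\rangle$, and let $\|\cdot\|_a$ be the associated seminorm. We identify a function with the array of its values. The proof combines Propositions 1 and 2 below.

**The Inputs.** Apply Proposition 1 to each member of $\mathcal F_\varepsilon$. The total failure probability is at most $|\mathcal F_\varepsilon|e^{-H}=\delta/4$. Suppose none of these failures occurs and the net event holds. For any $f\in\mathcal F$, let $s\in\mathcal S(k)$ be the vector associated with $f^\circ$. Since $\sum_ts_t\le N$,

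$$
\begin{aligned}
\sum_ta_ts_t\operatorname{err}_t(f)
&\le2\sum_ta_ts_t\operatorname{err}_t(f^\circ)+2\bar aN\varepsilon^2\\
&\le4\|f^\circ-f^*\|_a^2+2\bar aN\varepsilon^2\\
&\le8\|f-f^*\|_a^2+10\bar aN\varepsilon^2 .
\end{aligned}\tag{6}
$$

**The Noise.** Apply Proposition 2 with $H'=H$, conditioning on $\mathcal M$ in setting (R). It fails with probability at most $\delta/2$. Let $\hat h=\hat f-f^*$. Comparing the objective (3) at $\hat f$ and at $f^*$, and using $\Omega(\hat f)\ge0$, gives

$$
\begin{aligned}
\|\hat h\|_a^2&\le2\langle v,\hat h\rangle_a+2\langle b,\hat h\rangle_a+\lambda\Omega(f^*)\\
&\le\tfrac14\|\hat h\|_a^2+2\bar a\eta+\tfrac14\|\hat h\|_a^2+4\|b\|_a^2+\lambda\Omega(f^*).
\end{aligned}
$$

Hence $\|\hat h\|_a^2\le4\bar a\eta+8\|b\|_a^2+2\lambda\Omega(f^*)$. Insert this into (6) and use $N\varepsilon^2\le\eta$. Together with that of the net event, the failure probabilities sum to at most $\delta$. ∎

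### A.1 Proposition 1 and Its Proof

**Proposition 1.** *Suppose Assumption 2 holds in one of the three settings. Fix $f\in\mathcal F$, the weights $a_t$, and an integer $k\ge1$. There is a nonrandom $s\in\mathcal S(k)$ such that*

$$\mathbb P\Big(\|f-f^*\|_a^2<\tfrac12\sum_ta_ts_t\operatorname{err}_t(f)\Big)\le e^{-k/(16\kappa^2)}.$$

*Proof.* Put $z_{ti}=a_t|f(x_{ti})-f^*(x_{ti})|^2$ and $\mu_t=\mathbb Ez_{ti}$. Then $\mathbb Ez_{ti}^2\le\kappa^2\mu_t^2$. If some $s\in\mathcal S(k)$ has $\sum_ts_t\mu_t=0$, there is nothing to prove. Assume otherwise. In particular, $m>k$ and $N>k$.

For a random variable $X\ge0$ and $\gamma\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$\mathbb Ee^{-\gamma X}\le\exp\big(-\gamma\mathbb EX+\tfrac12\gamma^2\mathbb EX^2\big). \tag{7}$$

In each setting we construct a vector $s\in\mathcal S(k)$, a random variable $Z\le\sum_{\mathcal M}z_{ti}$, and a number $L\ge\sum_ts_t\mu_t$ such that

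$$\mathbb Ee^{-\gamma Z}\le\exp(-\gamma L+\gamma^2\kappa^2L^2/k)\quad\text{for all }\gamma\ge0. \tag{8}$$

Markov's inequality with $\gamma=k/(4\kappa^2L)$ then gives $\mathbb P(Z<L/2)\le e^{-k/(16\kappa^2)}$, which proves the claim.

**Setting (A).** Let sums and products range over the tasks with $n_t>k$ and $\mu_t>0$. Put

$$Z_t=\sum_{i\in\mathcal R_t}z_{ti},\qquad Z=\sum_tZ_t,\qquad L=\sum_tn_t\mu_t,\qquad \rho_t=\frac{n_t\mu_t}{L}.$$

Hölder's inequality across rows, independence within rows, and (7) give

$$\mathbb Ee^{-\gamma Z}\le\prod_t\big(\mathbb Ee^{-\gamma Z_t/\rho_t}\big)^{\rho_t}\le\exp\Big(-\gamma L+\frac{\gamma^2\kappa^2}{2}\sum_t\frac{n_t\mu_t^2}{\rho_t}\Big).$$

Since $n_t\mu_t^2/\rho_t=L^2\rho_t/n_t\le L^2\rho_t/k$, this proves (8).

**Setting (C).** The column sums $X_i=\sum_{t:\,i\in\mathcal R_t}z_{ti}$ are independent. Put $\ell_i=\mathbb EX_i$. Minkowski's inequality gives $\mathbb EX_i^2\le\kappa^2\ell_i^2$.

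Erase a set $S$ of $k$ columns with the largest $\ell_i$, and let $\tau=\min_{i\in S}\ell_i$. Then $\sum_ts_t\mu_t=\sum_{i\notin S}\ell_i>0$, so $\tau>0$. Define

$$Z=\sum_i\frac{\tau}{\max\{\ell_i,\tau\}}X_i,\qquad L=\mathbb EZ=\sum_i\min\{\ell_i,\tau\}=k\tau+\sum_ts_t\mu_t .$$

The second moments of the summands of $Z$ add up to at most

$$\kappa^2\sum_i\min\{\ell_i,\tau\}^2\le\kappa^2\tau L\le\kappa^2L^2/k.$$

Applying (7) to each summand proves (8).

**Setting (R).** Sort the tasks by decreasing $\mu_t$. Erase the longest initial segment $S$ with $\sum_{t\in S}n_t\le k$. Let $\tau$ be the value of $\mu_t$ at the next task, which exists and has $\tau>0$ by our assumption. Define

$$c_t=\frac{\tau}{\max\{\mu_t,\tau\}},\qquad \mu_t'=c_t\mu_t=\min\{\mu_t,\tau\},\qquad Z=\sum_{\mathcal M}c_tz_{ti},\qquad L=\sum_tn_t\mu_t' .$$

Then $L\ge\sum_{t\notin S}n_t\mu_t$. The counts of $S$ and the next task add up to more than $k$, so also $L\ge k\tau$.

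Let $\phi_{ti}=1-e^{-\gamma c_tz_{ti}}\in[0,1]$. Maclaurin's inequality states that the average product of $j$ entries drawn without replacement from a nonnegative list is at most the $j$-th power of the mean of the list. Applying it in each group, conditionally on the inputs, gives

$$\mathbb E[e^{-\gamma Z}\mid x]\le\prod_G\Big(1-\frac1{m|G|}\sum_{t\in G}\sum_{i\in[m]}\phi_{ti}\Big)^{N_G}\le\exp\Big(-\sum_t\frac{n_t}{m}\sum_{i\in[m]}\phi_{ti}\Big).$$

The right side involves all $m$ independent entries of each row. Rows with $n_t\mu_t=0$ contribute nothing, and we omit them from the sums. Let $\rho$ be a probability vector that is positive on the other rows. Hölder's inequality and (7) give

$$
\begin{aligned}
\ln\mathbb Ee^{-\gamma Z}
&\le\sum_t\Big(-n_t\mathbb E\phi_{t1}+\frac{n_t^2}{2m\rho_t}\mathbb E\phi_{t1}^2\Big)\\
&\le-\gamma L+\frac{\gamma^2}{2}\sum_t\Big(n_t+\frac{n_t^2}{m\rho_t}\Big)c_t^2\,\mathbb Ez_{t1}^2 .
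\end{aligned}\tag{9}
$$

The second line uses $x-x^2/2\le1-e^{-x}\le x$. Now take $\rho_t=n_t\mu_t'/L$. Since $c_t^2\mathbb Ez_{t1}^2\le\kappa^2\mu_t'^2$, the last sum is at most $\kappa^2(\tau L+L^2/m)\le2\kappa^2L^2/k$. This proves (8). ∎

*Proof of Remark 2.* The derivation of (9) also applies with $c_t=1$, $Z=\sum_{\mathcal M}z_{ti}$, and $L=\sum_tn_t\mu_t$. Put $\bar w=\sum_ta_tn_t$ and $\rho_t=a_tn_t/\bar w$. Since $\mathbb Ez_{t1}^2\le a_tB^2\mu_t$, the last sum in (9) is at most $VL$, where $V=B^2(\bar a+\bar w/m)$.

Taking $\gamma=1/V$ shows that $L\le2Z+2VH$ with probability at least $1-e^{-H}$. Thus (6) holds with $s_t=n_t$ and the extra term $4VH$. The rest of the proof of Theorem 1 is unchanged. ∎

### A.2 Proposition 2 and Its Proof

**Proposition 2.** *Suppose Assumptions 1 and 3 hold. Let $\mathcal M$ be a fixed set of $n\ge1$ cells, and let $H'>0$. Outside an event of probability at most $2|\mathcal F_\varepsilon|e^{-H'}$, the net event implies*

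$$\langle v,f-f^*\rangle_a\le\tfrac18\|f-f^*\|_a^2+\bar a\,\Gamma(\nu,n,H')\quad\text{for all }f\in\mathcal F .$$

*Proof.* If $\nu=0$ the noise vanishes, so let $\nu>0$. For a fixed function $h$, successive conditioning and $a_t^2\le\bar aa_t$ give

$$\mathbb E\exp\big(\gamma\langle v,h\rangle_a-\tfrac12\gamma^2\nu^2\bar a\|h\|_a^2\big)\le1 .$$

Take $\gamma=1/(8\bar a\nu^2)$. By Markov's inequality and a union bound, except with probability $|\mathcal F_\varepsilon|e^{-H'}$, every $f^\circ\in\mathcal F_\varepsilon$ satisfies

$$\langle v,f^\circ-f^*\rangle_a\le\tfrac1{16}\|f^\circ-f^*\|_a^2+8\bar a\nu^2H' .$$

Lemma 1 and successive conditioning give $\mathbb E\exp\big(\sum_{\mathcal M}|v_{ti}|^2/(4\nu^2)\big)\le e^{nd_y}$. Except with probability $e^{-H'}$, we therefore have $\sum_{\mathcal M}|v_{ti}|^2\le4\nu^2(nd_y+H')$. By Cauchy–Schwarz, this implies $\sum_{\mathcal M}|v_{ti}|\le2n\nu\sqrt{d_y+H'}$. On the net event it follows that

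$$\langle v,f-f^\circ\rangle_a\le2\bar an\varepsilon\nu\sqrt{d_y+H'},\qquad \|f^\circ-f^*\|_a^2\le2\|f-f^*\|_a^2+2\bar an\varepsilon^2 .$$

Combining the last two displays proves the claim. ∎

## B Proofs of Theorem 2 and Corollary 2

### B.1 Proof of Theorem 2

**Upper Bound.** The function $\Psi$ is nondecreasing in both arguments. Replacing $u$ by $u/c$ shows that $\Psi(k,c\eta)\le c\Psi(k,\eta)$ for $c\ge1$.

Take $\varepsilon=0$ and $\delta=1/4$. Then $H\le p\ln2+\ln16\le p$, so $k\le17\kappa^2p$ and $42\eta\le336\nu^2p$. On the event of Theorem 1, $u_t=\operatorname{err}_t(\hat f)$ is feasible for $\Psi(k,42\eta)$. This proves (i).

**The Hard Instance.** Let $k'=\kappa^2p/200$, and let $(u,s)$ attain $\Psi=\Psi(k',\nu^2p)$. Let $S$ be the corresponding erased set in settings (C) and (R). We may assume $\Psi>0$.

By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of $\{\pm1\}^p$. Greedy selection (the Gilbert–Varshamov argument) therefore gives $\Theta\subset\{\pm1\}^p$ with $|\Theta|\ge e^{p/8}$ and pairwise distances at least $p/4$. Set $\theta_0=0$ for every $\theta\in\Theta$.

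Let $q=4/\kappa^2\le1$. Let $\xi_1,\dots,\xi_m$ be independent. Each equals $0$ with probability $1-q$ and is otherwise uniform on $[p]$. Define

$$x_{ti}=(t,\xi_{\iota_t(i)}),\qquad f_\theta(t,j)=\sqrt{\frac{u_t}{32q}}\;\theta_j,\qquad \mathcal F=\{f_\theta:\theta\in\Theta\}.$$

The noise is i.i.d. $\mathcal N(0,\nu^2)$ and independent of the inputs. In settings (C) and (R), $\iota_t$ is the identity, so $x_{ti}=x_{t-1,i}+(1,0)$. In setting (A), $\iota_t$ is a permutation of $[m]$ that maps $\mathcal R_t$ onto $[n_t]$. Every row is i.i.d.

If $\theta$ and $\theta'$ differ in a fraction $\Delta\in[1/4,1]$ of their coordinates, then

$$\|f_\theta-f_{\theta'}\|_t^2=\frac{\Delta u_t}{8},\qquad \mathbb E_{\mathcal D_t}|f_\theta-f_{\theta'}|^4=\frac1{q\Delta}\|f_\theta-f_{\theta'}\|_t^4 . \tag{10}$$

Since $1/(q\Delta)\le\kappa^2$, Assumption 2 holds for every choice of $f^*$.

**The Information in the Memory.** Call a stored cell *erased* if it lies in an erased row or column, and *surviving* otherwise. Row $t$ has $s_t$ surviving cells in expectation. Let $J$ be the set of indices $\iota_t(i)$ of the erased cells. Then $\mathbb E|J|\le k'$ in every setting:

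- In (A), every index in $J$ is at most $k'$.
- In (C), $J\subset S$.
- In (R), either $m\le k'$, or $\mathbb E|J|\le\sum_{t\in S}n_t\le k'$.

Draw $\theta$ uniformly from $\Theta$. Let $D=(\mathcal M,\xi_1,\dots,\xi_m)$, which is independent of $\theta$. Let $Y$ be the surviving labels, and let $U=(\theta_{\xi_j})_{j\in J}$. The erased labels are functions of $(D,U)$ and independent noise. The information that the stored data carry about $\theta$ is thus at most $I(\theta;Y\mid D)+\operatorname{Ent}(U\mid D)$, where $\operatorname{Ent}$ is Shannon entropy in nats.

Given $D$, an entry of $U$ is constant if $\xi_j=0$ and takes at most two values otherwise. Since $J$ is independent of the $\xi_j$,

$$\operatorname{Ent}(U\mid D)\le qk'\ln2\le p/64 .$$

Mutual information is at most the average Kullback–Leibler divergence to any reference law that does not depend on $\theta$. Taking pure noise as the reference gives, for $\nu>0$,

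$$I(\theta;Y\mid D)\le\frac1{2\nu^2}\sum_ts_t\frac{u_t}{32}\le\frac p{64}.$$

If $\nu=0$, then $s_tu_t=0$ for every $t$, and $Y$ vanishes almost surely. In both cases the total information is at most $p/32$.

**Reduction to Testing.** Fano's inequality states that a decoder of a uniform $\theta\in\Theta$, based on data with mutual information $I$, errs with probability at least $1-(I+\ln2)/\ln|\Theta|$. Here this is at least $3/4-8\ln2/p\ge1/2$.

By (10), distinct members of $\mathcal F$ are at squared distance at least $\Psi/32$ in the seminorm $(\sum_t\pi_t\|\cdot\|_t^2)^{1/2}$. If $\hat f$ has error below $\Psi/128$, its nearest member of $\mathcal F$ is therefore $f_\theta$. So the error is at least $\Psi/128$ with probability at least $1/2$ on average over $\theta$, and hence for some $\theta$.

In setting (R) we used only the expected counts and the independence of $\mathcal M$ from the data. This proves (ii). ∎

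### B.2 Proof of Corollary 2

(a) The whole memory can be erased, so $u_t=M$ for all $t$ is feasible.

(b) For any feasible pair, $n\sum_tu_t\le\eta+Mk$, which gives the upper bound. A constant vector $u$ gives $\Psi\ge\min\{M,\eta/N\}$. Next erase $\min\{T,\lfloor k/n\rfloor\}$ tasks, and set $u_t=M$ on them and $u_t=0$ elsewhere. This gives $2\Psi\ge\min\{M,Mk/N\}$. Adding the two inequalities proves the lower bound.

(c) Let $S$ be a uniformly random set of $k$ columns. For every $t$,

$$\mathbb P(\mathcal R_t\subset S)=\binom kn\Big/\binom mn\ge\Big(\frac k{em}\Big)^n .$$

Some $S$ therefore erases at least this fraction of the tasks completely. Set $u_t=M$ on those tasks and $u_t=0$ elsewhere.

(d) Put $r=m/(4k)\ge4$, so that $T\le r^{n/4}$. Draw the $\mathcal R_t$ independently and uniformly. For a fixed set $S$ of $k$ columns,

$$\mathbb P(|\mathcal R_t\cap S|>n/2)\le2^n(k/m)^{n/2}=r^{-n/2}.$$

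There are at most $(4er)^k\le r^{3k}$ such sets. Let $j=\lfloor12k/n\rfloor+1$. The probability that some $S$ erases more than half of each of $j$ tasks is at most

$$r^{3k}\,T^j\,r^{-jn/2}\le r^{3k-jn/4}<1 .$$

So there is a memory for which every $s\in\mathcal S(k)$ has $s_t\ge n/2$ for all but at most $12k/n$ tasks. For this memory, feasibility implies $\sum_tu_t\le(2\eta+12Mk)/n$. ∎

## C Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3 (Distillation)

Apply Proposition 2 to each full row, with unit weights and $H'=H+\ln T$. Together with the net event, this gives an event $\mathcal G$ of probability at least $1-3\delta/4$. It depends on the data and not on the memory. Fix data in $\mathcal G$, and let $\mathbb E'$ denote expectation over the memory.

Put $\beta_t=m/(4N_t)$ for $t\ge2$, and $\beta_1=0$. Let $P_t$ be the double sum in (5) evaluated at $\hat f_t$. Define

$$e_t=\sum_{i\in[m]}|(\hat f_t-f^*)(x_{ti})|^2,\qquad r_t=\sum_{i\in\mathcal R_t}|(\hat f_t-f^*)(x_{ti})|^2 .$$

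Comparing (5) at $\hat f_t$ and at $f^*$, and using Proposition 2, gives

$$\tfrac34e_t+\beta_tP_t\le2\eta_0+\beta_t\sum_{j<t}r_j . \tag{11}$$

The set $\mathcal R_j$ is drawn after $\hat f_j$ is computed, so $\mathbb E'r_j=(n_j/m)\,\mathbb E'e_j$. Suppose $\mathbb E'e_j\le4\eta_0$ for all $j<t$. Then $\beta_t\sum_{j<t}\mathbb E'r_j\le\eta_0$, and (11) yields

$$\mathbb E'e_t\le4\eta_0,\qquad \beta_t\,\mathbb E'P_t\le3\eta_0 .$$

By induction, these bounds hold for all $t$. Consequently,

$$\mathbb E'\sum_{j<T}\sum_{i\in\mathcal R_j}|(\hat f_T-f^*)(x_{ji})|^2\le2\,\mathbb E'P_T+2\sum_{j<T}\mathbb E'r_j\le\frac{8\eta_0}{\beta_T}=\frac{32\eta_0N_T}{m}. \tag{12}$$

Inequality (6) is uniform over $\mathcal F$, so it applies to $\hat f_T$. Use it for the first $T-1$ tasks in setting (R), with unit weights. On $\mathcal G$, outside a further event of probability at most $\delta/4$,

$$\sum_{t<T}n_t\operatorname{err}_t(\hat f_T)\le8\sum_{j<T}\sum_{i\in\mathcal R_j}|(\hat f_T-f^*)(x_{ji})|^2+10N_T\varepsilon^2+Mk .$$

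The term $Mk$ accounts for the erased tasks, and there are none if $\min_tn_t>k$. On the exceptional events, of total probability at most $\delta$, the left side is at most $MN_T$. Take expectations, and use (12) and $\varepsilon^2\le\eta_0/m$. This proves the first bound.

For the second bound, apply (6) in setting (A) to the full row $T$ alone. Since $m>k$, it gives $m\operatorname{err}_T(\hat f_T)\le8e_T+10m\varepsilon^2$. Take expectations in the same way. ∎

### C.2 Proof of Theorem 4 (Data-Dependent Weights)

Let $a_t=1/(Tn_t)$ and $\hat h=\hat f-f^*$. For $Q\subset[T]$, define $v^Q_{ti}=(W-1)\mathbf 1\{t\in Q\}v_{ti}$. This array satisfies Assumption 1 with parameter $(W-1)\nu$. Apply Proposition 2 to each $v^Q$ with $H'=H+T$. The total failure probability is at most $2^Te^{-T}\delta/2\le\delta$. We also use the events in the proof of Theorem 1.

Put $\zeta_t=a_t\sum_{i\in\mathcal R_t}\langle v_{ti},\hat h(x_{ti})\rangle$ and $Q=\{t:\zeta_t>0\}$. The optimality of $\hat f$ and $1\le\tilde w_t\le W$ give

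$$\|\hat h\|_a^2\le2\sum_t\tilde w_t\zeta_t\le2\langle v,\hat h\rangle_a+2\langle v^Q,\hat h\rangle_a\le\tfrac12\|\hat h\|_a^2+2\bar a(\eta+\eta').$$

Thus $\|\hat h\|_a^2\le4\bar a(\eta+\eta')$. Insert this into (6), and bound the erased tasks as in Corollary 1. ∎

## D Auxiliary Lemmas

**Lemma 1.** *Let $\nu>0$. If a random vector $v\in\mathbb R^d$ satisfies $\mathbb Ee^{\langle z,v\rangle}\le e^{\nu^2|z|^2/2}$ for all $z$, then $\mathbb Ee^{|v|^2/(4\nu^2)}\le2^{d/2}$.*

*Proof.* This is the standard Gaussian linearization. For an independent $g\sim\mathcal N(0,I_d)$,

$$\mathbb Ee^{|v|^2/(4\nu^2)}=\mathbb Ee^{\langle g,v\rangle/(\sqrt2\nu)}\le\mathbb Ee^{|g|^2/4}=2^{d/2}.\qquad∎$$

The hypotheses of the next lemma follow from Assumptions 1, 2, and 4 of Peng et al. (2026), with $K=K_GL_{\mathcal F}$ in their notation.

**Lemma 2.** *Suppose (2) holds and the first input $x_1$ is sub-Gaussian with proxy variance $\sigma^2/d_x>0$. Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^p$ bounded. For $\varepsilon>0$, put*

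$$r=2\sigma\sqrt{\ln\big(6m/\delta+91L_G^2\sigma^2/\varepsilon^2\big)} .$$

*Suppose each map $G_{\theta,t}:x_1\mapsto(f_\theta-f^*)(x_t)$ is $L_G$-Lipschitz in $x_1$, and is $K$-Lipschitz in $\theta$ when $|x_1|\le r$. Then Assumption 3 holds with*

$$|\mathcal F_\varepsilon|\le\big(1+4K\operatorname{diam}(\Theta)/\varepsilon\big)^p .$$

*If each $\theta\in\Theta$ has at most $p_0$ nonzero entries, it holds with $|\mathcal F_\varepsilon|\le\binom p{p_0}\big(1+4K\operatorname{diam}(\Theta)/\varepsilon\big)^{p_0}$.*

*Proof.* A volume comparison gives an $\varepsilon/(2K)$-net of $\Theta$ of the stated size. In the sparse case, take one such net for each support. Map each $\theta$ to a nearest net point $\theta^\circ$. Projecting $x_1$ onto the ball of radius $r$ gives

$$|G_{\theta,t}(x_1)-G_{\theta^\circ,t}(x_1)|\le\varepsilon/2+2L_G(|x_1|-r)_+ . \tag{13}$$

Lemma 1 and Jensen's inequality give $\mathbb Ee^{|x_1|^2/(4\sigma^2)}\le\sqrt2$. Hence $\mathbb P(|x_1|>z)\le\sqrt2\,e^{-z^2/(4\sigma^2)}$ for $z\ge0$. It follows that $\max_i|x_{1i}|\le r$ with probability at least $1-\delta/4$. By (13), this implies the net event.

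Integrating the same tail bound gives

$$\mathbb E(|x_1|-r)_+^2\le4\sqrt2\,\sigma^2e^{-r^2/(4\sigma^2)} .$$

By the choice of $r$, the last term of (13) has $L^2$ norm at most $\varepsilon/2$. Therefore $\|f_\theta-f_{\theta^\circ}\|_t\le\varepsilon$. ∎
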